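\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{prop}[theorem]{Proposition}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Hess}{Hess}
\title{Dynamic Extrapolation at Degenerate Tensor $Z$-eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The dynamically extrapolated shifted power method (DES-SHOPM) of Pollock and Shroff sets its parameter from a formula that is optimal when the base iteration converges linearly. We ask what the method does at a degenerate $Z$-eigenvector, where the linear rate equals one, for shifts that satisfy the usual convexity condition. Suppose first that there is one flat direction, along which the Rayleigh quotient falls off to order $p\ge3$. On an open set of starting vectors, every static parameter in $(-1,0]$ then gives an error of order $k^{-1/(p-2)}$, while DES-SHOPM gives $k^{-2/(p-2)}$. It needs asymptotically $D_p\sqrt N$ iterations where the base method needs $N$, with an explicit $D_p$ that depends only on $p$. For any number of flat directions we prove the doubled exponent from all nearby starting vectors, provided the leading form along those directions is definite and satisfies a geometric control condition. That condition cannot be omitted. Finally, we give a tensor with a circle of eigenvectors and an open set of starting vectors from which the base method converges linearly and the DES-SHOPM iterates do not converge.
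\end{abstract}

\section{Introduction}\label{sec:intro}

Eigenvalues of symmetric tensors are used to compute best rank-one approximations and to test homogeneous polynomials for nonnegativity. Let $\A\in\R^{[m,n]}$ be a real symmetric tensor of order $m\ge3$ and dimension $n\ge2$, and write $\A x^{j}$ for its contraction with $j$ copies of $x\in\R^n$. A $Z$-eigenpair $(\lambda,x)$ satisfies $\A x^{m-1}=\lambda x$ with $x$ on the unit sphere $\Sigma$. The eigenvectors are the critical points on $\Sigma$ of the Rayleigh quotient $f(x)=\A x^m$.

The shifted symmetric higher-order power method (S-SHOPM) of Kolda and Mayo \cite{KM11} repeatedly applies $g(x)=\A x^{m-1}+\alpha x$ and normalizes. We assume their convexity condition throughout:
\begin{equation}\label{eqn:shift}
\alpha>\beta(\A)=(m-1)\max_{x\in\Sigma}\rho(\A x^{m-2}),
\end{equation}
where $\rho$ is the spectral radius. The concave case follows on replacing $(\A,\alpha)$ by $(-\A,-\alpha)$. Pollock and Shroff \cite{PS23} accelerate S-SHOPM by combining two consecutive updates. Their parameter is determined by
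\begin{equation}\label{eqn:J}
J(x)=\frac{(m-1)(\A x^{m-2}-f(x)xx^T)+\alpha(I-xx^T)}{f(x)+\alpha},
\qquad
\Gamma(\rho)=\frac{\rho-2+2\re\sqrt{1-\rho}}{\rho}.
\end{equation}
At an eigenvector, $J$ is the Jacobian of the S-SHOPM map.

\begin{algorithm}[\cite{PS23}]\label{alg:main}
Given $x_0\in\Sigma$, set $x_{-1}=x_0$. For $k=0,1,\ldots$ compute
\[
u_{k+1}=(1-\gamma_k)g(x_k)+\gamma_k g(x_{k-1}),\qquad x_{k+1}=u_{k+1}/\|u_{k+1}\|.
\]
The static method, ES-SHOPM, takes $\gamma_k=\gamma\in(-1,0]$, and $\gamma=0$ is S-SHOPM. The dynamic method, DES-SHOPM, takes $\gamma_k=\Gamma(\lambda_{\max}(J(x_k)))$.
\end{algorithm}

In forming $J(x_k)$ we take the eigenvalue estimate of \cite{PS23} to be the Rayleigh quotient $f(x_k)$.

The analysis in \cite{PS23} concerns eigenvectors $x_*$ with $\rho=\rho(J(x_*))<1$, and the gain from extrapolation grows as $\rho\to1$. DES-SHOPM is still defined when $\rho=1$. Its parameter then tends to $\Gamma(1)=-1$, a value excluded from the static method, and $\Gamma$ is not Lipschitz there. \emph{Does the dynamic rule still accelerate at such an eigenvector, and does it still converge?} These eigenvectors are not generic, but they appear when two eigenpairs merge, at zeros of nonnegative forms such as Motzkin's, and in continuous families of eigenvectors. They also govern the preasymptotic behavior of nearby generic tensors.

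The main contribution of this paper is an answer in terms of the leading form $P$, of degree $p\ge3$, with which $f$ decreases along its flat directions.
\begin{itemize}
\item Suppose $P$ is positive definite and satisfies the control condition of definition \ref{def:G}, which is automatic for one flat direction. Then DES-SHOPM has error $O(k^{-2/(p-2)})$ from every nearby starting vector. This exponent is sharp, and the bound persists for perturbed tensors down to an explicit floor (theorem \ref{thm:main}). No static parameter improves on the exponent $1/(p-2)$ of S-SHOPM (proposition \ref{prop:static}). Example 3 shows that the control condition cannot be omitted.
\item Suppose there is one flat direction and $P$ takes a positive value. On an open set of starting vectors, the iteration counts for a given error satisfy
\[
N_{\rm DES}\sim D_p\sqrt{N_{\rm S\text{-}SHOPM}},\qquad D_p=\sqrt2+2\sqrt{\frac{p-1}{p-2}},
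\]
as the error tends to zero, whatever the tensor and the admissible shift (theorem \ref{thm:one}).
\item If the flat directions are tangent to a manifold of eigenvectors, the static methods converge locally at a linear rate. DES-SHOPM can instead travel around the manifold forever, from an open set of starting vectors (theorems \ref{thm:manifold} and \ref{thm:circle}).
\end{itemize}

Convergence results for higher-order power methods that allow degenerate limits rest on the {\L}ojasiewicz inequality \cite{HL18,KP19,U15} and concern unaccelerated iterations. Espig and Khachatryan \cite{EK15} gave explicit tensors on which alternating least squares converges sublinearly. That constant momentum does not change the exponent at a degenerate minimum is known in scalar models; see for instance \cite{B26}.

The closest results on acceleration are those of Aujol, Dossal and Rondepierre \cite{ADR19}, with discrete versions in \cite{AADR21}. They obtain the same doubled exponent for Nesterov's dynamics with a prescribed damping $c/t$, for convex functions satisfying flatness and growth conditions of order $p$. Their flatness condition forces the whole Hessian to vanish at the minimizer. Here flat and stiff directions may coexist, no convexity of $-f$ on $\Sigma$ is assumed, and the damping is a feedback that may switch off. Feedback damping depending on the velocity is studied in \cite{ABC23}. Our reduction to the flat directions is the ravine decomposition used by Davis, Drusvyatskiy and Jiang \cite{DDJ24}. They obtain nearly linear rates under quartic growth with a different algorithm, whose Polyak steps use the optimal value. The control condition is modeled on the one for damped waves \cite{BLR92,RT74}. We know of no earlier analysis of the rule $\Gamma$ at $\rho=1$.

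The paper is organized as follows. Section \ref{sec:bg} recalls the linear theory and describes degenerate eigenvectors. Section \ref{sec:local} derives a local form of the iteration and treats static parameters. Section \ref{sec:dynamic} proves the accelerated rates, section \ref{sec:manifold} treats manifolds of eigenvectors, and section \ref{sec:examples} works out three examples.

\section{Background theory}\label{sec:bg}

\subsection{Linear rates}

Let $(\lambda_*,x_*)$ be an eigenpair. By \eqref{eqn:shift}, $\lambda_*+\alpha>0$ and $J(x_*)$ is positive definite on $x_*^\perp$; also $J(x_*)x_*=0$. If $\rho=\rho(J(x_*))<1$, then S-SHOPM converges locally with rate $\rho$ \cite{KM11}. The best static parameter is then $\Gamma(\rho)$, with rate $1-\sqrt{1-\rho}$ \cite{PS23}. For small $\nu$ of either sign, with $\nu_+=\max(\nu,0)$,
\begin{equation}\label{eqn:Gamma}
0\le1+\Gamma(1-\nu)=\frac{2(\sqrt{\nu_+}-\nu)}{1-\nu}=2\sqrt{\nu_+}+O(|\nu|).
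\end{equation}

\subsection{Degenerate eigenvectors}

\begin{definition}
The eigenvector $x_*$ is \emph{degenerate} if $\rho(J(x_*))=1$. We write $K$ for the eigenspace of $J(x_*)$ for the eigenvalue $1$, call $d=\dim K$ the \emph{corank}, and let $W$ be the orthogonal complement of $K$ in $x_*^\perp$.
\end{definition}

From now on $x_*$ is degenerate. The restriction $J_W$ of $J(x_*)$ to $W$ has spectrum in $(0,1)$; we allow $W=\{0\}$. Define on $\Sigma$ the potential and the residual
\[
\Phi(x)=\frac{\lambda_*-f(x)}{m(\lambda_*+\alpha)},\qquad r(x)=\A x^{m-1}-f(x)x .
\]
The Riemannian gradient of $\Phi$ is $-r/(\lambda_*+\alpha)$. Its Hessian at $x_*$ is zero on $K$ and equals $H=I-J_W$ on $W$.

For small $s\in K$, let $\varphi(s)$ be the minimum of $\Phi((x_*+s+w)/\|x_*+s+w\|)$ over small $w\in W$. It is analytic by the implicit function theorem. The Morse lemma with parameters \cite[Lemma C.6.1]{H85} provides a smooth chart $\psi$ from a neighborhood of $0$ in $K\oplus W$ into $\Sigma$, with $\psi(0)=x_*$ and $D\psi(0)$ the inclusion, in which
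\begin{equation}\label{eqn:split}
\Phi(\psi(s,z))=\varphi(s)+\tfrac12z^THz .
\end{equation}
Either $\varphi\equiv0$, or $\varphi(s)=P(s)+O(|s|^{p+1})$ for a nonzero homogeneous polynomial $P$ of degree $p\ge3$. We call $P$ the \emph{leading form}, and use $|\cdot|$ for the Euclidean norm in the chart. When $d=1$ we write $P(s)=\kappa s^p/p$, choosing the orientation so that $\kappa>0$ if $p$ is odd.

Lower bounds will be proved for starting vectors in
\[
U_\delta=\{\psi(s,z):\ |s|<\delta,\ P(s)>0,\ |z|<|s|^p\}.
\]
If $P$ takes a positive value, this is an open set with $x_*$ in its closure.

\section{Extrapolation near a degenerate eigenvector}\label{sec:local}

\subsection{Local form of the iteration}

Write $x_k=\psi(s_k,z_k)$, $v_k=s_k-s_{k-1}$ and $b_k=-\gamma_k$. Note that $v_0=0$. Define the damping coefficient
\[
a(s)=2\sqrt{\lambda_{\min}(\nabla^2P(s))_+}.
\]
It is continuous and positively homogeneous of degree $(p-2)/2$. Unless stated otherwise, constants depend only on $\A$, $\alpha$, $x_*$ and, for ES-SHOPM, $\gamma$.

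\begin{lemma}\label{lem:form}
For ES-SHOPM with fixed $\gamma\in(-1,0]$, or for DES-SHOPM, there are $\theta<1$ and a norm on $W\times W$ with the following property. Let $Z_k$ be the norm of $(z_k,z_{k-1})$, and let $X_k=|s_k|+|v_k|+Z_k$ be small. Then
\begin{align}
v_{k+1}&=b_kv_k-\nabla P(s_k)+O\big(|s_k|^p+|s_k|^{p-2}|v_k|+|v_k|^2+X_kZ_k\big),\label{eqn:v}\\
Z_{k+1}&\le\theta Z_k+O\big(|s_k|^p+|v_k|^2\big),\label{eqn:Z}
\end{align}
and for DES-SHOPM
\begin{equation}\label{eqn:b}
1-b_k=a(s_k)+O\big(|s_k|^{(p-1)/2}+Z_k^{1/2}\big).
\end{equation}
If $\varphi\equiv0$, the same holds with all terms involving $P$, $a$ or $p$ deleted. If the algorithm is applied to a symmetric tensor $\A'$ with $\eta=\|\A'-\A\|_F$ small, keeping $\alpha$ and $\psi$, then \eqref{eqn:v} and \eqref{eqn:Z} acquire a term $O(\eta)$, and \eqref{eqn:b} a term $O(\eta^{1/2})$.
\end{lemma}

\begin{proof}
Let $\xi=(s,z)$, and regard $\Phi$ as a function of $\xi$. One step of S-SHOPM normalizes $x+r(x)/(f(x)+\alpha)$. In the chart it therefore has the form $S(\xi)=\xi-M(\xi)\nabla\Phi(\xi)$, with $M$ smooth and $M(0)=I$.

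Put $\Delta_k=\xi_k-\xi_{k-1}$. For fixed $b_k$, the point $\xi_{k+1}$ is a smooth function of $(\xi_k,\Delta_k)$. At $\Delta_k=0$ its value is $S(\xi_k)$, and its derivative in $\Delta_k$ is $b_kDS(\xi_k)$. Dropping the index $k$ on the right, we get
\[
\Delta_{k+1}=b\Delta-M\,(\nabla\Phi+b\nabla^2\Phi\,\Delta)+O(|\nabla\Phi||\Delta|+|\Delta|^2).
\]
By \eqref{eqn:split}, $\nabla\Phi=(\nabla\varphi,Hz)$ and $\nabla^2\Phi=\operatorname{diag}(\nabla^2\varphi,H)$. Use $M=I+O(|\xi|)$ and $|s|^{p-1}|v|\le|s|^p+|v|^2$. Up to errors $O(|s|^p+|v|^2+XZ)$, the two components are
\[
v_{k+1}=bv-\nabla\varphi(s)-b\nabla^2\varphi(s)v,\qquad
z_{k+1}=J_W\big((1+b)z_k-bz_{k-1}\big).
\]
The first gives \eqref{eqn:v}.

The linear map $(z_k,z_{k-1})\mapsto(z_{k+1},z_k)$ defined by the second has as eigenvalues the roots of $t^2-(1+b)\mu t+b\mu$, for eigenvalues $\mu\in(0,1)$ of $J_W$. If $b\in[0,1]$, this polynomial is positive at $t=\pm1$ and its constant term lies in $[0,1)$, so its roots lie in the open unit disk. Choose a norm in which the map is a contraction, for $b=-\gamma$ in the static case and for $b=1$ in the dynamic case. In the dynamic case $b_k$ is close to $1$ by \eqref{eqn:Gamma}. Absorbing the small multiples of $Z_k$ into $\theta$ gives \eqref{eqn:Z}.

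For \eqref{eqn:b}, split $\R^n$ into $\operatorname{span}(x)$ and $x^\perp$. The diagonal blocks of $J(x)$ are
\[
0\qquad\text{and}\qquad I-\frac{\lambda_*+\alpha}{f(x)+\alpha}\Hess\Phi(x),
\]
and the off-diagonal block is $O(\|r(x)\|)=O(|\nabla\Phi|)$. In the chart, the Riemannian Hessian is $\nabla^2\Phi+O(|\nabla\Phi|)$ and the metric is $I+O(|\xi|)$. Comparing Rayleigh quotients, we find
\[
1-\lambda_{\max}(J(x))=(1+O(|\xi|))\lambda_{\min}(\nabla^2\varphi(s))+O(|\nabla\Phi|)
=\lambda_{\min}(\nabla^2P(s))+O(|s|^{p-1}+|z|).
\]
Now \eqref{eqn:b} follows from \eqref{eqn:Gamma}, the H\"older continuity of $\nu\mapsto\sqrt{\nu_+}$, and $p-2\ge(p-1)/2$.

If $\varphi\equiv0$, no term involving $\varphi$ arises. Finally, replacing $\A$ by $\A'$ changes $g$ and $J$ by $O(\eta)$.
\end{proof}

\subsection{Rates for a static parameter}

\begin{prop}\label{prop:static}
Suppose $P$ is positive definite, or $d=1$ and $p$ is odd. Fix $\gamma\in(-1,0]$. For small $\delta$ and $x_0\in U_\delta$, the ES-SHOPM error $\|x_k-x_*\|$ has exact order $k^{-1/(p-2)}$. If $d=1$, then
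\begin{equation}\label{eqn:static}
\|x_k-x_*\|\sim\Big(\frac{(p-2)\kappa k}{1+\gamma}\Big)^{-1/(p-2)}.
\end{equation}
\end{prop}

\begin{proof}
Let $b=-\gamma$ and $B_k=(1-b^k)/(1-b)$. For a suitable $L$ and small $\delta\le1/L$, we show by induction that
\[
|s_k|<\delta,\qquad P(s_k)>0,\qquad |v_k+B_k\nabla P(s_k)|\le L|s_k|^p,\qquad Z_k\le|s_k|^{p-1}.
\]
This holds for $k=0$. If it holds for $k$, then $v_k$ and $v_{k+1}$ are $O(|s_k|^{p-1})$, with constants independent of $L$. Since $2p-3\ge p$, both the remainder in \eqref{eqn:v} and $\nabla P(s_{k+1})-\nabla P(s_k)$ are $O(|s_k|^p)$. Hence
\[
|v_{k+1}+B_{k+1}\nabla P(s_{k+1})|\le(bL+C)|s_k|^p
\]
with $C$ independent of $L$. Take $L=2C/(1-b)$. As $s_{k+1}=s_k+O(\delta|s_k|)$, the last three conditions hold at $k+1$, using \eqref{eqn:Z} for the last one. Euler's identity gives
\[
|s_{k+1}|=|s_k|-pB_{k+1}P(s_k)/|s_k|+O(|s_k|^p)<|s_k|,
\]
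which completes the induction.

It follows that $|s_k|^{2-p}$ has increments $(p-2)pB_{k+1}P(s_k)/|s_k|^p+O(|s_k|)$. These lie between two positive constants, and for $d=1$ they tend to $(p-2)\kappa/(1-b)$. Since $\|x_k-x_*\|\sim|s_k|$, both claims follow.
\end{proof}

\section{Dynamic parameter selection}\label{sec:dynamic}

Let $R$ be small. Suppose $s_k=O(R)$, $v_k=O(R^{p/2})$, $Z_k=O(R^{p-1})$ and $\eta=O(R^{p-1})$. For DES-SHOPM and any $p\ge3$, lemma \ref{lem:form} then reduces to
\begin{equation}\label{eqn:reduced}
\begin{aligned}
v_{k+1}&=v_k-a(s_k)v_k-\nabla P(s_k)+O(R^{p-1/2}+\eta),\\
Z_{k+1}&\le\theta Z_k+O(R^p+\eta).
\end{aligned}
\end{equation}
The three terms $a(s_k)v_k$, $\nabla P(s_k)$ and $v_{k+1}-v_k$ are all $O(R^{p-1})$. Thus the dynamic rule supplies damping on the same scale as the force, and the iteration should follow
\begin{equation}\label{eqn:ode}
\sigma''+a(\sigma)\sigma'+\nabla P(\sigma)=0 .
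\end{equation}
We now make this precise.

\subsection{A geometric control condition}

In this subsection and the next, $P$ is positive definite, so $p\ge4$ is even. The damping in \eqref{eqn:ode} vanishes wherever $\nabla^2P$ fails to be positive definite. We require that no undamped motion stay in that set.

\begin{definition}\label{def:G}
The form $P$ satisfies the \emph{control condition} if for every nonzero solution $\sigma:\R\to K$ of $\sigma''=-\nabla P(\sigma)$ there is a time $t$ at which $\nabla^2P(\sigma(t))$ is positive definite.
\end{definition}

\begin{prop}\label{prop:G}
The control condition holds if $\nabla^2P(s)$ is positive definite for all $s\ne0$, and in particular if $d=1$. It implies that $\nabla^2P(e)$ is positive definite at every critical point $e$ of $P$ on the unit sphere of $K$. For $d=2$ the converse implication also holds.
\end{prop}

\begin{proof}
The first claim is immediate. The second follows from the solutions that oscillate along the line through $e$.

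For the converse, let $d=2$ and let $\sigma$ violate the condition. It is bounded and has constant positive energy $\frac12|\sigma'|^2+P(\sigma)$. Consider the line spanned by $\sigma(t)$, or by $\sigma'(t)$ when $\sigma(t)=0$. It depends continuously on $t$. It stays in the closed set of lines on which $\nabla^2P$ is not positive definite, and by assumption that set contains no critical line. Hence the angular derivative of $P$ at $\sigma(t)$ has a fixed sign and modulus at least $c|\sigma(t)|^p$. Up to sign, this is the time derivative of the bounded quantity $\det(\sigma,\sigma')$, so $\int|\sigma|^p\,dt<\infty$. As $\sigma'$ and $\sigma''$ are bounded, $\sigma\to0$ and $\sigma'\to0$. This contradicts the positivity of the energy.
\end{proof}

\begin{lemma}\label{lem:ode}
Assume the control condition. There is $T>0$ such that every solution of \eqref{eqn:ode} on $[0,T]$ whose energy $\frac12|\sigma'|^2+P(\sigma)$ is at most $1$ at time $0$ has energy at most $4^{-p}$ at time $T$.
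\end{lemma}

\begin{proof}
The energy has derivative $-a(\sigma)|\sigma'|^2\le0$. If the lemma fails, there are solutions on intervals $[0,T_j]$, with $T_j\to\infty$, whose energy stays in $[4^{-p},1]$. Divide $[0,T_j]$ into $\lfloor\sqrt{T_j}\rfloor$ equal parts. On one part the energy drops by at most $1/\lfloor\sqrt{T_j}\rfloor$; translate that part so that it is centered at $0$.

By the Arzel\`a--Ascoli theorem, a subsequence converges locally in $C^1$ to a solution $\sigma$ on $\R$ with constant positive energy. Then $a(\sigma)\sigma'=0$, so $\sigma''=-\nabla P(\sigma)$. At a zero of $\sigma'$ we have $\sigma\ne0$ and hence $\sigma''\ne0$, so such zeros are isolated. By continuity $a(\sigma(t))=0$ for all $t$, contrary to the control condition.
\end{proof}

The proof does not use uniqueness for \eqref{eqn:ode}, whose right-hand side need not be Lipschitz.

\subsection{Accelerated rates of convergence}

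Let $E_k=\frac12|v_k|^2+P(s_k)$. We call step $k$ \emph{$R$-small} if $E_k\le R^p$ and $Z_k\le R^{p-1}$. At a $2R$-small step with $\eta=O(R^{p-1})$, \eqref{eqn:reduced} applies. Expanding $P(s_k+v_{k+1})$ about $s_k$ gives
\begin{equation}\label{eqn:energy}
E_{k+1}=E_k-a(s_k)|v_k|^2+O\big(R^{p/2}(R^{p-1/2}+\eta)\big),
\end{equation}
because the second-order terms are $O(R^{2p-2})$.

\begin{lemma}\label{lem:epoch}
Assume the control condition. There are $R_*,\epsilon>0$ with the following property. Let $R\le R_*$, $\eta\le\epsilon R^{p-1}$ and $N=\lceil TR^{-(p-2)/2}\rceil$. If step $j$ of DES-SHOPM is $R$-small, then steps $j,\ldots,j+N$ are $2R$-small and step $j+N$ is $(R/2)$-small.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $R\to0$ and $\eta=o(R^{p-1})$. Renumber so that $j=0$, and put $h=R^{(p-2)/2}$. While the steps remain $2R$-small, \eqref{eqn:energy} and \eqref{eqn:reduced} give
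\[
E_{k+1}\le E_k+o(hR^p),\qquad Z_k\le\theta^kR^{p-1}+o(R^{p-1}),
\]
uniformly in $k$. Since $Nh\to T$, induction shows that eventually all steps up to $N$ are $2R$-small, and that $Z_N=o(R^{p-1})$.

Rescale by $\sigma_k=s_k/R$ and $\omega_k=v_k/R^{p/2}$. By homogeneity, \eqref{eqn:reduced} becomes
\[
\sigma_{k+1}=\sigma_k+h\omega_{k+1},\qquad
\omega_{k+1}=\omega_k-h\big(a(\sigma_k)\omega_k+\nabla P(\sigma_k)\big)+o(h).
\]
The polygons through $(\sigma_k,\omega_k)$ at times $kh$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly on $[0,T]$. As $a$ is continuous, the limit is $(\sigma,\sigma')$ for a solution of \eqref{eqn:ode} with initial energy at most $1$. Lemma \ref{lem:ode} gives $E_N\le(4^{-p}+o(1))R^p$ along this subsequence. Thus step $N$ is eventually $(R/2)$-small, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eqn:shift}. Let $x_*$ be a degenerate eigenvector whose leading form $P$ is positive definite of degree $p$ and satisfies the control condition. There are $C,\delta>0$ such that the following hold whenever $\|x_0-x_*\|<\delta$.
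\begin{itemize}
\item[(a)] The DES-SHOPM iterates satisfy, for $k\ge1$,
\begin{equation}\label{eqn:main}
\|x_k-x_*\|\le Ck^{-\frac2{p-2}},\qquad
\|r(x_k)\|\le Ck^{-\frac{2(p-1)}{p-2}},\qquad
|\lambda_*-f(x_k)|\le Ck^{-\frac{2p}{p-2}}.
\end{equation}
\item[(b)] If DES-SHOPM is applied with the same shift to a symmetric tensor $\A'$ with $\eta=\|\A'-\A\|_F<\delta$, then
$\|x_k-x_*\|\le C\big(k^{-2/(p-2)}+\eta^{1/(p-1)}\big)$.
\item[(c)] In (a), either $x_k\to x_*$ R-linearly, or $\limsup k^{2/(p-2)}\|x_k-x_*\|>0$. The second alternative holds for $x_0\in U_\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a small $R_0\le R_*$. Choose $\delta$ so that step $0$ is $R_0$-small and $\eta\le\epsilon R_0^{p-1}$. Apply lemma \ref{lem:epoch} repeatedly with
\[
R_j=\max\{2^{-j}R_0,\ (\eta/\epsilon)^{1/(p-1)}\},\qquad j=0,1,\ldots .
\]
This divides the iteration into consecutive blocks. Block $j$ consists of $2R_j$-small steps and has length $O(2^{j(p-2)/2})$. Summing the lengths shows that an index $k\ge1$ in block $j$ satisfies $2^{-j}=O(k^{-2/(p-2)})$. By \eqref{eqn:split}, in that block $\|x_k-x_*\|=O(R_j)$, $\nabla\Phi=O(R_j^{p-1})$ and $\Phi=O(R_j^p)$. This proves (a) and (b).

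For (c), let $\eta=0$. Use \eqref{eqn:reduced} and \eqref{eqn:energy} at step $k$ with $R=\max\{E_k^{1/p},Z_k^{1/(p-1)}\}\le2R_0$. If $R=0$ at some step, the iteration is stationary from then on. If $Z_k>E_k^{(p-1)/p}$ for all $k$, then $Z_{k+1}\le(\theta+O(R_0))Z_k$, and the convergence is R-linear.

In the remaining case, $Z_k\le E_k^{(p-1)/p}\ne0$ for some $k$. For $x_0\in U_\delta$ this holds at $k=0$. Then
\[
E_{k+1}=E_k\big(1+O(E_k^{(p-2)/(2p)})\big),\qquad Z_{k+1}\le(\theta+O(R_0))E_k^{(p-1)/p},
\]
so the inequality persists, and $E_k^{-(p-2)/(2p)}$ has bounded increments. With $q=2/(p-2)$, it follows from this and the upper bound above that $E_k$ has exact order $k^{-pq}$.

Suppose that $s_k=o(k^{-q})$. Then $|v_k|$ has exact order $k^{-pq/2}=k^{-q-1}$, while \eqref{eqn:reduced} gives $v_{k+1}-v_k=o(k^{-q-2})$. Hence $s_{2k}-s_k=kv_k+o(k^{-q})$ has exact order $k^{-q}$, a contradiction.
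\end{proof}

Part (b) applies to all tensors near $\A$, including generic ones. For each of them, $O(\eta^{-(p-2)/(2p-2)})$ iterations bring DES-SHOPM within $O(\eta^{1/(p-1)})$ of $x_*$.

\subsection{The exact gain in corank one}

For $d=1$ we can identify the constant. We also allow odd $p$, in which case $x_*$ is not a local extremum of $f$.

\begin{theorem}\label{thm:one}
Assume \eqref{eqn:shift}. Let $d=1$ and $P(s)=\kappa s^p/p$ with $\kappa>0$ and $p\ge3$. For small $\delta$ and $x_0\in U_\delta$, DES-SHOPM satisfies
\begin{equation}\label{eqn:one}
\|x_k-x_*\|\sim\big((p-2)\kappa\,(k/D_p)^2\big)^{-1/(p-2)},\qquad D_p=\sqrt2+2\sqrt{\frac{p-1}{p-2}}.
\end{equation}
Consequently, the numbers of iterations needed from $x_0$ to reach error $\varepsilon$ satisfy $N_{\rm DES}\sim D_p\sqrt{N_{\rm S\text{-}SHOPM}}$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
We may assume $s_0>0$. Define
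\[
y_k=-\frac{v_k}{\sqrt\kappa\,s_k^{p/2}},\qquad h_k=\sqrt\kappa\,s_k^{(p-2)/2},\qquad Q(y)=\frac p2y^2-2\sqrt{p-1}\,y+1 .
\]
The roots of $Q$ are $c_\pm=(2\sqrt{p-1}\pm\sqrt{2p-4})/p$, and $0<c_-<c_+$. Let $\bar y$ be their midpoint. We claim that for all $k$
\begin{equation}\label{eqn:region}
0<s_k<\delta,\qquad 0\le y_k\le\bar y,\qquad Z_k\le s_k^{p-1}.
\end{equation}
This holds for $k=0$. If it holds for $k$, then \eqref{eqn:reduced} with $R=s_k$ gives
\[
v_{k+1}=-\sqrt\kappa\,s_k^{p/2}\Big(y_k+h_k\big(1-2\sqrt{p-1}\,y_k+O(s_k^{1/2})\big)\Big),\qquad
s_{k+1}=s_k\big(1-h_ky_k+O(h_k^2)\big).
\]
Since $h_k=O(s_k^{1/2})$, we obtain
\begin{equation}\label{eqn:riccati}
y_{k+1}=y_k+h_k\big(Q(y_k)+O(s_k^{1/2})\big).
\end{equation}
The increments are small, and they point inward near both ends of $[0,\bar y]$, because $Q(0)=1$ and $Q(\bar y)<0$. So $y_{k+1}\in(0,\bar y]$ and $0<s_{k+1}<s_k$. Also $Z_{k+1}\le\theta s_k^{p-1}+O(s_k^p)\le s_{k+1}^{p-1}$. This proves \eqref{eqn:region}.

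If $s_k$ had a positive limit, then $y_k\to0$ with $h_k$ bounded below, contradicting \eqref{eqn:riccati}. Hence $s_k\to0$. As $s_{k+1}/s_k=1+O(h_k)$, this forces $\sum h_k=\infty$. Factoring $Q$ in \eqref{eqn:riccati} gives $|y_{k+1}-c_-|\le(1-ch_k)|y_k-c_-|+o(h_k)$ for some $c>0$. Therefore $y_k\to c_-$.

The increments of $s_k^{-(p-2)/2}$ thus tend to $\frac12(p-2)\sqrt\kappa\,c_-$. Since $1/c_-=pc_+/2$, we have $2/(c_-\sqrt{p-2})=D_p$, which gives \eqref{eqn:one}. The last claim follows on comparing with \eqref{eqn:static} for $\gamma=0$.
\end{proof}

For instance, $D_3=3\sqrt2$, $D_4=\sqrt6+\sqrt2$ and $D_6=\sqrt5+\sqrt2$. The algorithm attains these constants without knowing $p$, $\kappa$ or $\lambda_*$.

\section{Manifolds of eigenvectors}\label{sec:manifold}

If $\varphi\equiv0$, the points $\psi(s,0)$ form a $d$-dimensional manifold of eigenvectors. There is no restoring force along it, and the dynamic rule removes almost all of the damping.

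\begin{theorem}\label{thm:manifold}
Assume \eqref{eqn:shift} and $\varphi\equiv0$.
\begin{itemize}
\item[(a)] For fixed $\gamma\in(-1,0]$ and $x_0$ close to $x_*$, ES-SHOPM converges R-linearly to a point of the manifold.
\item[(b)] If DES-SHOPM converges to $x_*$, then it converges R-linearly.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Lemma \ref{lem:form} gives $|v_{k+1}|+Z_{k+1}\le(\max\{-\gamma,\theta\}+O(X_k))(|v_k|+Z_k)$. So $|v_k|+Z_k$ decays geometrically while $X_k$ is small. The total displacement is then $O(Z_0)$, which keeps $X_k$ small.

(b) For large $k$, lemma \ref{lem:form} gives
\[
|v_{k+1}-v_k|\le C\big(|v_k|Z_k^{1/2}+|v_k|^2+Z_k\big),\qquad Z_{k+1}\le\theta Z_k+C|v_k|^2 .
\]
Choose $L$ with $\theta'=\theta+C/L<1$. If $Z_k>L|v_k|^2$ for all large $k$, then $Z_{k+1}\le\theta'Z_k$, and both $Z_k$ and $v_k$ decay geometrically.

Otherwise $Z_k\le L|v_k|^2$ for some arbitrarily large $k$. If $v_k=0$, the iteration is stationary. If not, then $|v_{k+1}-v_k|\le C'|v_k|^2$ and $Z_{k+1}\le\theta'L|v_k|^2\le L|v_{k+1}|^2$, so the same situation persists. Then $1/|v_k|$ grows at most linearly, and $\sum|v_k|=\infty$. The direction $v_k/|v_k|$ changes by at most $2C'|v_k|$ per step. Hence over any run of steps of total length between $1/(8C')$ and $1/(4C')$, the point $s_k$ moves by at least $1/(16C')$. This contradicts convergence.
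\end{proof}

Thus a convergent run must lose its velocity along the manifold at a geometric rate. The next theorem shows that the approach to the manifold can itself create a velocity that is never lost so quickly.

\begin{theorem}\label{thm:circle}
Let $\A\in\R^{[4,3]}$ be given by $\A x^4=-x_3^2(x_1^2+2x_2^2)$, and assume \eqref{eqn:shift}. Write the iterates as
\[
\big(\sqrt{1-t_k^2}\cos s_k,\ \sqrt{1-t_k^2}\sin s_k,\ t_k\big),
\]
with the angle $s_k$ lifted to $\R$. There is $c>0$ such that, if $0<|t_0|<c\,|\sin2s_0|$, then S-SHOPM converges R-linearly, whereas for DES-SHOPM
\[
t_k\to0\ \text{R-linearly},\qquad s_{k+1}-s_k\to0,\qquad |s_k|\sim\sqrt{2k}.
\]
In particular, every point of the circle $x_3=0$ is an accumulation point of DES-SHOPM.
\end{theorem}

\begin{proof}
Since $\beta(\A)\ge3\max_\Sigma|f|=3/2$, the function $\mu(s)=1-(1+\sin^2s)/(2\alpha)$ takes values in a compact subset of $(0,1)$. We have
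\[
g(x)=\big((\alpha-x_3^2/2)x_1,\ (\alpha-x_3^2)x_2,\ (\alpha-x_1^2/2-x_2^2)x_3\big).
\]
The circle consists of eigenvectors, at which $J$ has eigenvalues $0$, $\mu(s)$ and $1$. The claim for S-SHOPM follows from theorem \ref{thm:manifold}(a) and compactness.

For DES-SHOPM, put $v_k=s_k-s_{k-1}$ and $\tau_k=|t_k|+|t_{k-1}|$. Near the circle, $\lambda_{\max}(J)$ is smooth and even in $t$, so it equals $1+O(t^2)$. By \eqref{eqn:Gamma}, $b_k=1+O(\tau_k)$. Resolve $u_{k+1}$ along $(\cos s_k,\sin s_k,0)$, $(-\sin s_k,\cos s_k,0)$ and $e_3$. For small $\tau_k$ and $v_k$, uniformly in $s_k$, this gives
\begin{align}
t_{k+1}&=\mu(s_k)(2t_k-t_{k-1})+O\big((\tau_k+|v_k|)\tau_k\big),\label{eqn:t}\\
v_{k+1}&=\Theta(v_k)-\frac{\sin2s_k}{4\alpha}(2t_k^2-t_{k-1}^2)+O(\tau_k|v_k|+\tau_k^3),\label{eqn:angle}
\end{align}
where $\Theta(v)=\arctan\big(\sin v/(2-\cos v)\big)=v-v^3+O(v^5)$.

Let $\varepsilon=|t_0|$. The form $\Lambda_k=t_k^2-2\mu(s_k)t_kt_{k-1}+\mu(s_k)t_{k-1}^2$ is uniformly comparable to $\tau_k^2$. Direct substitution of \eqref{eqn:t} gives $\Lambda_{k+1}=(\mu(s_k)+O(\tau_k+|v_k|))\Lambda_k$. Also, \eqref{eqn:angle} gives $|v_{k+1}|\le(1+O(\tau_k))|v_k|+O(\tau_k^2)$. By induction there are $C$ and $\vartheta<1$ such that, for small $\varepsilon$,
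\begin{equation}\label{eqn:bounds}
\tau_k\le C\varepsilon\vartheta^k,\qquad |v_k|\le C\varepsilon^2\qquad\text{for all }k.
\end{equation}

Sum \eqref{eqn:angle} over $0\le k<N=\lceil1/\varepsilon\rceil$. Use \eqref{eqn:bounds}, together with $s_k=s_0+O(k\varepsilon^2)$, $v_0=0$ and $t_{-1}=t_0$. The result is
\[
v_N=-\frac{\sin2s_0}{4\alpha}\Big(t_{N-1}^2+\sum_{k=1}^{N-1}t_k^2\Big)+O(\varepsilon^3).
\]
The bracket is at least $t_1^2=(\mu(s_0)^2+O(\varepsilon))\varepsilon^2$. For small $c$ we conclude that $|v_N|\ge\varepsilon^3$. Hence $C\varepsilon\vartheta^k\le|v_k|^3$ at $k=N$.

Whenever this last inequality holds, \eqref{eqn:angle} reduces to $v_{k+1}=v_k(1-v_k^2+O(|v_k|^3))$. Then $|v_{k+1}|^3\ge\vartheta|v_k|^3$, so the inequality holds for all $k\ge N$. It follows that $v_k$ keeps its sign, and that $v_{k+1}^{-2}=v_k^{-2}+2+O(|v_k|)$. Thus $|v_k|\sim(2k)^{-1/2}$ and $|s_k|\sim\sqrt{2k}$.
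\end{proof}

In this example $f(x_k)$ and $r(x_k)$ still converge R-linearly. A stopping test based on either would therefore not reveal that the iterates are still moving.

\section{Examples}\label{sec:examples}

The following examples are analytic applications of the results above. In each, $\alpha$ is any shift satisfying \eqref{eqn:shift}.

\subsection{Example 1: a degenerate best rank-one approximation}

Let $\A x^3=x_1^3+\frac32x_1(x_2^2+\cdots+x_n^2)$. For $n=2$ this is the critical tensor of \cite[Example 1.3]{EK15}. On $\Sigma$ we have $f=1-\frac12(1-x_1)^2(2+x_1)$. So the maximizer $x_*=e_1$ has corank $n-1$, and $P(s)=|s|^4/(8(1+\alpha))$. Proposition \ref{prop:G} gives the control condition.

From every nearby $x_0\ne x_*$, each static method has error of exact order $k^{-1/2}$. DES-SHOPM has error $O(k^{-1})$ and eigenvalue error $O(k^{-4})$. For $n=2$,
\[
\|x_k-x_*\|\sim\frac{\sqrt{1+\alpha}}{\sqrt k}\ \ \text{(S-SHOPM)},\qquad
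\|x_k-x_*\|\sim\frac{(\sqrt6+\sqrt2)\sqrt{1+\alpha}}{k}\ \ \text{(DES-SHOPM)}.
\]

\subsection{Example 2: the Motzkin form}

Let $\A x^6=-(x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2)$. The eigenpairs of this form are discussed in \cite{CS13}. At $x_*=e_1$ we have $\lambda_*=0$, $K=\operatorname{span}(e_3)$ and $W=\operatorname{span}(e_2)$. The minimum defining $\varphi$ is attained at $x_2=0$, so $P(s)=s^6/(6\alpha)$. From $U_\delta$, the error is asymptotic to $(4k/\alpha)^{-1/4}$ for S-SHOPM and to $(\alpha/4)^{1/4}(D_6/k)^{1/2}$ for DES-SHOPM. The upper bounds \eqref{eqn:main} hold on a full neighborhood of $e_1$.

\subsection{Example 3: failure of the control condition}

Let $n=3$, $\A x^4=-(x_1^4+x_2^4)$ and $x_*=e_3$. Here $d=2$ and $P(s)=(s_1^4+s_2^4)/(4\alpha)$. This form is positive definite and convex. Its Hessian is singular on the axes, so the control condition fails. We show that \eqref{eqn:main} fails as well.

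Start DES-SHOPM at $(\sin t_0,0,\cos t_0)$ with $t_0\ne0$ small. All iterates have the form $x_k=(\sin t_k,0,\cos t_k)$. The vector $e_2$ is an eigenvector of $J(x_k)$ with eigenvalue $\alpha/(\alpha-\sin^4t_k)\ge1$, and $\lambda_{\max}(J(x_k))=1+O(t_k^2)$. So the square root in \eqref{eqn:Gamma} vanishes, and $b_k=1+O(t_k^2)$.

Put $v_k=t_k-t_{k-1}$ and $E_k=\frac12v_k^2+t_k^4/(4\alpha)$. Resolving $u_{k+1}$ along and across $x_k$ gives, for small $E_k$,
\[
v_{k+1}=v_k-t_k^3/\alpha+O(E_k),\qquad\text{and hence}\qquad E_{k+1}=E_k+O(E_k^{3/2}).
\]
If the iterates stay near $x_*$, then $E_k^{-1/2}$ has bounded increments, so $E_k\ge ck^{-2}$. Suppose in addition that $t_k=o(k^{-1/2})$. Then $|v_k|\ge c'/k$ and $v_{k+1}=v_k(1+o(1))$. So $v_k$ eventually has a fixed sign and $\sum v_k$ diverges, which is impossible.

Thus a run of this kind that stays near $x_*$ has $\limsup k^{1/2}\|x_k-x_*\|>0$, and its exponent is no better than that of S-SHOPM. But \eqref{eqn:main}, with continuity of the first few steps, would force a run with small $t_0$ to stay near $x_*$ and to have error $O(1/k)$.

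\section{Conclusion}

We have studied the dynamic extrapolation rule of \cite{PS23} at the boundary $\rho=1$ of the linear theory. When the leading form is positive definite and satisfies the control condition, the rule doubles the convergence exponent, which no static parameter does. In corank one, on an open set of starting vectors, it reduces the iteration count to a universal multiple of its square root. On a manifold of eigenvectors, the same loss of damping can prevent the iterates from converging.

Several cases remain open. The slow runs in example 3 start on a curve, and we do not know whether almost every starting vector gives the doubled exponent when the control condition fails. We have not treated leading forms that are only semidefinite, or the combination of the dynamic parameter with the adaptive shifts of \cite{KM14}.

\end{document}
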